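# The Cost of Verifying Controllers from Robustness Values Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based testing combines smooth predicates through a parse tree of minima and maxima, and searches for an environment where the resulting robustness value is negative. Modeling each predicate separately is known to work better in practice than modeling the robustness value. This changes two things at once: the tester has a better model, and it sees more numbers. In this paper, we ask what can be achieved with the right model when only the robustness value is seen. For every monotone specification, in every dimension and at every order of smoothness above one, we determine the optimal number of simulations up to logarithmic factors, with or without noise. The exponent depends on the formula through two integers that can be read off its clauses. For a disjunction, hiding the predicates costs at most logarithmic factors, although the robustness value is not smooth. For smoothness above two, every other specification pays a polynomial price, and some become as hard as Lipschitz optimization.

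## I. Introduction

Before a controller is deployed, it is usually tested in simulation against a safety specification. Falsification tools reduce each simulated trajectory to one number, its robustness, and pass this number to a global optimizer [1], [2]. Simulations are expensive, so it matters how much this reduction discards.

Ghosh, Berkenkamp, Ranade, Qadeer and Kapoor [3] observed that the robustness of a Boolean specification is not smooth even when its predicates are. They fit one Gaussian process (GP) per predicate and propagate confidence bounds through the parse tree. In their experiments this outperforms a single GP on the robustness, which they attribute to model error. However, their method also receives every predicate value, while the baseline receives one scalar. Could a tester that knows the parse tree, but sees only that scalar, do equally well?

In the falsification community, it is well known that one predicate can mask another. Proposed remedies include bandit selection of subformulas [4], other quantitative semantics [5], and separate models for conjuncts [6], [7]. To our knowledge, this work does not determine how many simulations masking must cost.

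In Bayesian optimization, the use of intermediate outputs is studied under the name of composite functions [8]. The work closest to our question is by Ye et al. [9], who also separate the model from the feedback. They prove that intermediate outputs add no information when the outer map is bijective, or affine under a separable prior. For other maps their evidence is experimental, and parse trees fall in neither class.

Optimal rates are known for a single function. With smoothness $s$ in dimension $d$, accuracy $\epsilon$ takes about $\epsilon^{-d/s}$ exact evaluations [10], or $\epsilon^{-d/s-2}$ noisy ones [11], [12]. Since the robustness is Lipschitz, these results place its noise-free exponent between $d/s$ and $d$. Flat regions are known to hide optima, for example in ReLU bandits [13], and our lower bounds use this idea.

In this paper, we find the exponent for every monotone specification. Our main contributions are:

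- Matching upper and lower bounds, up to logarithmic factors, on the number of simulations needed with scalar feedback.
- A characterization of the specifications for which seeing the predicates does not improve the exponent.
- A proof that for disjunctions and $s>2$, no certificate based on a norm bound for a single kernel attains the optimal rate, even though scalar feedback suffices for it.

## II. Problem Statement

The environments are $w\in\mathbb W=[0,1]^d$. Fix $s>1$ and let $m=\lceil s\rceil-1$. Let $\mathcal F$ be the set of functions whose partial derivatives of order at most $m$ are bounded by one, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant one. The robustness is
$$\varphi(w)=\mathcal T(\mu_1(w),\dots,\mu_q(w)),$$
where the predicates $\mu_i\in\mathcal F$ are unknown and $\mathcal T$ is a known tree of minima (conjunctions) and maxima (disjunctions). A predicate may label many leaves. A predicate that only occurs negated is replaced by its negative.

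A simulation at an adaptively chosen $w$ returns $\varphi(w)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. We consider two tasks.

- An **$\epsilon$-minimizer** is a point $\hat w$ with $\varphi(\hat w)\le\min\varphi+\epsilon$.
- An **$\epsilon$-test** answers "safe" if $\min\varphi\ge\epsilon$ and "unsafe" if $\min\varphi\le-\epsilon$, each with probability at least $2/3$.

An $\epsilon$-minimizer gives an $\epsilon$-test after $O(1+\sigma^2/\epsilon^2)$ more simulations. We therefore prove upper bounds for minimization and lower bounds for testing.

If each simulation instead returns every predicate with independent noise, both tasks take $\epsilon^{-d/s}(1+\sigma^2/\epsilon^2)$ simulations up to logarithmic factors. Piecewise polynomial interpolation of the predicates gives the upper bound. Taking all predicates equal reduces the lower bound to that for one function.

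Throughout, $\epsilon$ is small, and constants depend only on $d$, $s$ and $\mathcal T$. The symbols $\lesssim$ and $\asymp$ hide such constants, and $\tilde O$ also hides powers of logarithms.

## III. Background

### A. Safety Specification

By distributivity and absorption, every parse tree can be written as
$$\mathcal T(z)=\min_{C\in\mathcal C}\ \max_{i\in C}z_i ,$$
where no member of $\mathcal C$ contains another. We call these sets *clauses*. A violation occurs where all predicates of one clause are negative.

A set of indices is *blocking* if it meets every clause. Thus $\mathcal T(z)>y$ exactly when $\{i:z_i>y\}$ is blocking.

### B. Two Invariants

A violation is hard to find if predicates that rise steeply around it confine it to a small region, and their rise does not show in $\varphi$. The following definition measures how far a formula allows this.

**Definition 1 (Diameter and cage rank).** The *diameter* of $\mathcal T$ is
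$$k=\max_{C,C'\in\mathcal C}|C\setminus C'|.$$
A *cage* is a family of disjoint subsets $B_1,\dots,B_p$ of one clause, each of size at least two, with the following property: however one index is deleted from each $B_j$, the union of what remains is not blocking. Its rank is $\sum_j(|B_j|-1)$. The *cage rank* $r$ is the largest rank of a cage, where the empty cage has rank zero.

The diameter is the largest size of a non-blocking subset of a clause, so $r\le k$. If $k\ge2$, such a subset is itself a cage with one block. Hence $r\in\{k-1,k\}$. We have $k=0$ exactly for disjunctions.

**Example 1.** Suppose that no predicate is repeated and $k\ge1$. Write the root as a disjunction of leaves and conjunctions, possibly with a single term. The leaves at the root belong to every clause, and hence to no cage. Every clause shares only these leaves with some other clause. It follows that $r=k-1$. To compute $k$, delete the leaves at the root, give the other leaves value one, add at disjunctions and take maxima at conjunctions.

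**Example 2.** Requiring two out of three predicates gives the clauses $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Here $\{1,2\}$ is a cage, and $k=r=1$.

We set $a=\min(k-1,d)$ and $b=\min(r,d)$, and define
$$
\alpha=\begin{cases} d/s, & k=0,\\[2pt] \max\left\{\dfrac{d+a}{2},\ b+\dfrac{d-b}{s}\right\}, & k\ge1.\end{cases}\tag{1}
$$

## IV. Active Testing from Scalar Feedback

In this section, we give an algorithm that attains the exponent (1). It never identifies which predicate produced an observation. Instead, it keeps a set of candidate models and checks their median against the simulator. Combining halving with short certificates is an idea from exact learning [14], [15]. The main work here is to construct the certificates.

Let $\eta$ be a small constant multiple of $\epsilon$. Let $h\asymp\eta^{1/s}$ be the largest dyadic length such that degree-$m$ Taylor polynomials of members of $\mathcal F$ have error at most $\eta/8$ on cubes of side $h$. We call the closed dyadic cubes of side $h$ *cells*.

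For $\theta\in\mathcal F^q$, write $\varphi_\theta=\mathcal T\circ\theta$. A *template* is the pointwise median of $M$ such functions, for an odd $M=O(\log(1/\eta))$. A template $f$ *represents* a finite set $V\subset\mathcal F^q$ if, at every $w$, at least a third of $V$ satisfies $\varphi_\theta(w)\le f(w)+2\eta$ and at least a third satisfies $\varphi_\theta(w)\ge f(w)-2\eta$. Such a template always exists (Lemma 6).

The next result says that if $\varphi$ falls well below a template anywhere, then suitable random queries detect a discrepancy.

**Proposition 1.** *There is a constant $\Lambda$ with the following property. For every template $f$ there are finite measures $\pi_Q$ on the cells $Q$, of total mass $\sum_Q|\pi_Q|=\tilde O(\eta^{-\alpha})$, such that for all $\mu\in\mathcal F^q$ and all $Q$,*
$$\min_Q(\varphi-f)\le-\Lambda\eta\quad\Longrightarrow\quad \pi_Q\{|\varphi-f|>10\eta\}\ge1 .$$

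Let $\ell$ be a large constant times $\log(1/(\eta\delta))$. A *measurement* is the average of $\lceil\ell(1+\sigma^2/\eta^2)\rceil$ simulations at one point.

**Algorithm 1 (Testing against the median model).** All cells start as *pending*. While some cell is pending, run the following phase.

1. Let $n$ be the number of pending cells. Let $V\subset\mathcal F^q$ be a smallest $\eta$-cover of $\mathcal F^q$ in the uniform norm over their union.
2. While more than $n/2$ cells are pending:
   - Choose a template $f$ that represents $V$, and a pending cell $Q$ with the smallest mass $|\pi_Q|$.
   - Measure at a minimizer $w_Q$ of $f$ on $Q$, and at $\lceil\ell|\pi_Q|\rceil$ independent points drawn from $\pi_Q/|\pi_Q|$.
   - If every measurement is within $9\eta$ of $f$, mark $Q$ as done and store $w_Q$.
   - Otherwise, take a measurement $y$ at a point $w$ with $|y-f(w)|>9\eta$. Delete from $V$ every $\theta$ with $|\varphi_\theta(w)-y|>2\eta$. Abort if $V$ becomes empty.

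Return the stored point with the smallest measurement.

### A. Theoretical Results

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-minimizer. It uses $\tilde O\big(\epsilon^{-\alpha}(1+\sigma^2/\epsilon^2)\big)$ simulations.*

**Theorem 2.** *Every $\epsilon$-test uses $\Omega\big(\epsilon^{-\alpha}(1+\sigma^2/\epsilon^2)\big)$ simulations in expectation when $\varphi\equiv\epsilon$.*

The proofs are in the appendix. The two terms in (1) correspond to two shapes of hidden violation. One has width $\epsilon$ in $a$ directions and $\sqrt\epsilon$ in the others. The other has width $\epsilon$ in $b$ directions and $\epsilon^{1/s}$ in the others. Theorem 1 shows that no other way of hiding a violation is polynomially more effective.

Comparing (1) with $d/s$ answers the question in the introduction.

**Corollary 1.** *For $s>2$, scalar feedback has the same exponent as full feedback if and only if the specification is a disjunction. For $1<s\le2$, it does so if and only if $r=0$. For every $s>1$, the exponent takes the Lipschitz value $d$ if and only if $r\ge d$.*

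The certificates in [3] assume a norm bound in a reproducing kernel Hilbert space (RKHS). One might hope to attain the rate for disjunctions by applying such a bound to $\varphi$ itself, with a better kernel. For $s>2$ this is impossible.

**Corollary 2.** *Let $\mathcal G$ be a ball about zero in any RKHS, and suppose that it contains $\max(\mu_1,\mu_2)$ for all $\mu_1,\mu_2\in\mathcal F$. Every $\epsilon$-test that is valid on all of $\mathcal G$ uses $\Omega\big(\epsilon^{-d/2}(1+\sigma^2/\epsilon^2)\big)$ simulations in expectation when $\varphi\equiv\epsilon$.*

*Proof.* Since $\mathcal G=-\mathcal G$, it also contains every $\min(\mu_1,\mu_2)$. Apply Theorem 2 to this conjunction. ∎

**Remark 1.** Both theorems also hold for predicates in the unit ball of a Matérn RKHS with non-integer smoothness $\nu=s$. This space is the Sobolev space $H^{s+d/2}$, which embeds in the Hölder space of order $s$. Conversely, the predicates in the proof of Theorem 2 have Sobolev norm $O(c+\epsilon)$, where $c$ is as small as we like.

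## V. Evaluation

In this section, we evaluate (1) on several specifications, including those tested in [3]. The comparison is analytic and assumes the model of Sec. II. With full feedback, the exponent in every row is $d/s$.

| Specification | $k$ | $r$ | $\alpha$ for $s\ge2$ |
|---|---|---|---|
| $\mu_1\vee\dots\vee\mu_q$ | 0 | 0 | $d/s$ |
| $\mu_1\wedge\dots\wedge\mu_q$, $q\ge2$ | 1 | 0 | $d/2$ |
| $\mu_1\vee(\mu_2\wedge\mu_3)$ | 1 | 0 | $d/2$ |
| Two out of three | 1 | 1 | $\max\{d/2,\ 1+(d-1)/s\}$ |
| $\mu_0\wedge(\mu_1\vee\dots\vee\mu_j)$, $j\le d+1$ | $j$ | $j-1$ | $(d+j-1)/2$ |

### A. Reacher

The reacher and sine–cosine specifications in [3] are disjunctions. Here the robustness value carries enough information for the smooth rate. In the worst case, a single GP loses because of its model, and Corollary 2 shows that no kernel repairs this.

### B. Mountain Car

The mountain car specification is $\mu_1\vee(\mu_2\wedge\mu_3)$ with $d=5$. Its exponent is $5/2$ for every $s\ge2$, whereas the exponent with full feedback tends to zero as $s$ grows. Here the individual predicate values are essential, and no model can replace them.

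## VI. Conclusion

We determined the simulation cost of testing any monotone specification from its robustness value, up to logarithmic factors. The result separates the benefit of modeling a parse tree from the benefit of observing its leaves.

Our bounds count simulations only. Algorithm 1 is not computationally efficient, and its logarithmic factors can be large. If a predicate occurs with both signs, Theorem 1 applies after treating the two signs as separate predicates, but we do not claim that it is then tight.

## Appendix: Proofs

We first prove the geometric lemmas behind Proposition 1, and then the two theorems.

### A. Covering by Slabs

Disjunctions are handled by a variant of the coreset theorem of Edwards and Varadarajan [16]. The construction is theirs. We include the proof because we need it for arbitrary bounded sets.

**Lemma 1.** *Let $X$ lie in the unit ball of $\mathbb R^D$, let $R\ge2$ and let $n\ge0$. There is $S\subset X$, of size polynomial in $\log R$ for fixed $D$ and $n$, with the following property. For all $\theta_1,\dots,\theta_n$ of norm at most $R$, if the slabs $\{|\theta_i\cdot x|\le1\}$ cover $S$, then the wide slabs $\{|\theta_i\cdot x|\le3^D\}$ cover $X$.*

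*Proof.* We use induction on $n$. For $n=0$, take one point of $X$ if there is one.

For $n\ge1$, we recursively process pairs $(Y,E)$ of a subset and a subspace, starting with $(X,\{0\})$. Let $x^\perp$ be the component of $x$ orthogonal to $E$. Group the points of $Y$ with $|x^\perp|>1/R$ into $O(\log R)$ classes $Y_j$, according to $2^{-j-1}<|x^\perp|\le2^{-j}$. Add to $S$ the set $S_j$ that induction gives for $Y_j$ and $n-1$ slabs. For each $v\in S_j$, process the child $(\{x\in Y:|x^\perp|\le2^{-j}\},\,E+\mathbb Rv)$. The depth is at most $D$, which gives the size bound.

Suppose that the slabs cover $S$. We show by downward induction on $e=\dim E$ that the wide slabs cover $Y$ whenever
$$|\theta_n\cdot(x-x^\perp)|\le3^e-1\quad\text{for all }x\in Y.\tag{2}$$
This suffices, since (2) holds at the root.

Points with $|x^\perp|\le1/R$ lie in the $n$th wide slab. If $S_j$ misses the $n$th slab, the first $n-1$ wide slabs cover $Y_j$. If any classes remain, take the smallest remaining $j$ and a point $v\in S_j$ in the $n$th slab. Its child contains all remaining classes, and $|\theta_n\cdot v^\perp|\le3^e$. In that child, $x^\perp$ is replaced by $x^\perp-\lambda v^\perp$ with $|\lambda|\le2$. So (2) holds there with the bound $3^e-1+2\cdot3^e=3^{e+1}-1$. ∎

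### B. The Visible Part of a Violation

Fix a clause $C$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. Given functions $(g_i)_{i\in C}$, call $x\in\mathbb B$ *exposed* if all $g_i(x)\le-1$, or if $\{i\in C:g_i(x)\ge1\}$ is blocking. At an exposed point we have $|\mathcal T(g(x))|\ge1$, whatever the functions outside $C$ are.

Cages enter through the classical decomposition of positively spanning sets [17].

**Lemma 2.** *Let $(v_i)_{i\in C}$ be vectors in $\mathbb R^n$ with $\max_i v_i\cdot z>0$ for all $z\ne0$. If $n>r$, then $\{i:v_i\cdot z>0\}$ is blocking for some $z$.*

*Proof.* By separation, zero lies in the convex hull of the nonzero $v_i$. Let $B_1$ index a minimal subfamily of them with this property. It forms a simplex with zero in its relative interior. Thus $|B_1|\ge2$, and deleting any member leaves a basis of its span. Project onto the orthogonal complement of this span, where the hypothesis still holds, and repeat.

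We obtain disjoint sets $B_j$ such that deleting one index from each always leaves a basis of $\mathbb R^n$. Some $z$ has positive inner product with all vectors of that basis. If the conclusion failed, the $B_j$ would therefore form a cage of rank $n>r$. ∎

The next two proofs use *pivot coordinates* for vectors $v_i\in\mathbb R^d$ of norm at most $G$. Run Gram–Schmidt, always choosing a vector with the largest residual. This gives orthonormal coordinates and numbers $G\ge\rho_1\ge\dots\ge\rho_d\ge0$ with $|v_{ij}|\le\rho_j$ for all $i,j$. If $\rho_n>0$, then the vectors
$$\bar v_i=(v_{i1}/\rho_1,\dots,v_{in}/\rho_n)$$
lie in $[-1,1]^n$. Those of the first $n$ pivots form a triangular matrix with unit diagonal, whose inverse is bounded by a constant.

**Lemma 3.** *Let the $g_i$ be affine, with $g_i(0)\le-2(d+1)$ and $|\nabla g_i|\le G$, where $G\ge1$. Then the exposed set has volume $\gtrsim G^{-b}$.*

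*Proof.* Let $x_0$ be the centroid of the convex body $P=\{x\in\mathbb B:\max_i g_i(x)\le0\}$. By Minkowski's centroid theorem, $x_0-(x-x_0)/d\in P$ for every $x\in P$. Taking $x=0$ gives $(1+1/d)x_0\in P$, so $|x_0|\le d/(d+1)$ and $g_i(x_0)\le-2$. Write
$$g_i(x_0+x)=|g_i(x_0)|\,(v_i\cdot x-1),\qquad |v_i|\le G.$$
For $|x|\le1/(d+1)$, the point $x_0+x$ is exposed if all $v_i\cdot x\le1/2$, or if $\{i:v_i\cdot x\ge3/2\}$ is blocking. For such $x$, the centroid theorem also gives
$$\max_i v_i\cdot x\le1\ \Longrightarrow\ \min_i v_i\cdot x\ge-d.\tag{3}$$

Use pivot coordinates, and let $K$ be a large constant. Suppose that $b=d$ or $\rho_{b+1}\le K$. For small $c$, all $v_i\cdot x\le1/2$ on the box with $|x_j|\le c/G$ for $j\le b$ and $|x_j|\le c/K$ for $j>b$. This box has the required volume.

Otherwise $n=b+1=r+1$ satisfies $\rho_n>K$. Put $z=(\rho_1x_1,\dots,\rho_nx_n)$. The triangular matrix gives $\max_i|\bar v_i\cdot z|\ge c_0|z|$ for a constant $c_0>0$. For large $K$, we may apply (3) to points with $|z|=(d+1)/c_0$ and $x_j=0$ for $j>n$. This yields
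$$\max_i\bar v_i\cdot z\ge c_0|z|/(d+1)\quad\text{for all }z.$$

The families in $[-1,1]^n$ with this property form a compact set that does not depend on $K$. By Lemma 2 and compactness, there is a constant $\gamma\in(0,1]$ such that, for some unit vector $z_0$, the set $I=\{i:\bar v_i\cdot z_0\ge\gamma\}$ is blocking.

Let $\lambda=1/(4d+4)$, and consider the points with
$$\left|\frac{z}{\lambda\rho_n}-z_0\right|\le\frac{\gamma}{4d},\qquad |x_j|\le\frac{\lambda\gamma}{4d}\quad(j>n).$$
They satisfy $|x|\le3\lambda$. For large $K$, they also satisfy $v_i\cdot x\ge\lambda\rho_n\gamma/2\ge3/2$ for all $i\in I$. Their volume is $\gtrsim\prod_{j\le n}(\rho_n/\rho_j)\ge G^{-b}$. ∎

**Lemma 4.** *Suppose that $1\le k<d$ and $1\le H\le G^2$. Let the $g_i$ be polynomials of degree at most $m$ with $g_i(0)\le-2$, with $|\nabla g_i(0)|\le G$, and with second derivatives bounded by $H$ on $\mathbb B$. Then the exposed set has volume*
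$$\gtrsim\big(G^{k-1}H^{(d-k+1)/2}+G^k\big)^{-1}.$$

*Proof.* Put $u_i=1+g_i/|g_i(0)|$, so that $u_i(0)=0$. Any $k+1$ indices of $C$ are blocking. Hence a point is exposed if all $u_i\le1/2$, or if $k+1$ of them are at least $3/2$.

Use pivot coordinates for the vectors $\nabla u_i(0)$, and let $K$ be a large constant. If $\rho_k\le K\sqrt H$, take the box with $|x_j|\le c/G$ for $j<k$ and $|x_j|\le c/(K\sqrt H)$ for $j\ge k$. For small $c$, it is exposed by Taylor's theorem, and it has the required volume. From now on, assume $\rho_k>K\sqrt H$.

*Straightening the pivots.* Let $J$ be the set of the first $k$ pivots. For a small constant $c_1$, put
$$R=c_1\min(1,\rho_k/H),\qquad S=\rho_kR\ge c_1K.$$
Substitute $x_j=(S/\rho_j)z_j$ for $j\le k$ and $x_j=Ry_j$ for $j>k$. All scale factors are at most $R$.

In these variables, the first derivatives of $u_i/S$ at zero are bounded by one. By equivalence of norms on polynomials, its second derivatives on the complex unit polydisc are $O(HR^2/S)=O(c_1)$. The map $(z,y)\mapsto(\xi,y)=(u_J/S,y)$ has a Jacobian at zero with bounded inverse.

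For small $c_1$, the inverse function theorem therefore gives a holomorphic inverse on a polydisc of constant radius $\tau$. This inverse takes values in the unit polydisc and maps real points to real points. Both maps have bounded derivatives. In the new coordinates, $u_J=S\xi$ and $|\partial u_i/\partial\xi_j|\le K_1S$ for a constant $K_1$.

Let $p_i(y)$ be the value of $u_i$ at $\xi=0$, and let $\|p_i\|_\varrho$ be its maximum modulus on the closed polydisc of radius $\varrho$. Note that $p_i(0)=0$, and that $p_i\equiv0$ for $i\in J$.

*Small values are rare.* We claim that there is a constant $\gamma>0$ such that, for $\varrho\le\tau/2$,
$$|p_i|\ge\gamma\|p_i\|_\varrho\ \text{ on all but a fraction }1/(2q)\text{ of }[-\varrho,\varrho]^{d-k}.\tag{4}$$

On a complex line through zero, $p_i$ is constant or takes each value at most $m^d$ times. Indeed, if it is not constant, the points where it takes a given value are isolated solutions of $d$ polynomial equations in $x$ of degree at most $m$, and Bézout's bound applies.

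Cartwright's theorem [18] states that if $\sum_j a_j\zeta^j$ is holomorphic in the unit disc and takes no value more than $N$ times, then its modulus is at most $A(N)\max_{j\le N}|a_j|\,(1-|\zeta|)^{-2N}$. Apply it to $\zeta\mapsto p_i(2\zeta y)$ with $\|y\|_\infty\le\varrho$. Cauchy's estimate gives $|a_j|\le2^j\|p_i\|_\varrho$, so $\|p_i\|_{3\varrho/2}\lesssim\|p_i\|_\varrho$.

By Montel's theorem, the normalized functions $p_i(\varrho\,\cdot)/\|p_i\|_\varrho$, for $p_i\not\equiv0$, lie in a fixed compact family of nonzero holomorphic functions on the polydisc of radius $3/2$. Each member vanishes on a null subset of $[-1,1]^{d-k}$. Compactness now gives (4).

*Choosing a radius.* Put $K_2=(3/2+3kK_1)/\gamma$, and consider the radii $(\tau/2)(4K_2)^{-l}$ for $l=0,\dots,q$. By the Schwarz lemma, $\|p_i\|_\varrho$ shrinks by a factor of at least $4K_2$ from each radius to the next. It therefore lies in $(1/4,K_2)$ for at most one of them. Choose a radius $\varrho$ for which this happens for no $i$.

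By (4), at least half of the points $y\in[-\varrho,\varrho]^{d-k}$ satisfy, for every $i$, either $|p_i(y)|\le1/4$ or $|p_i(y)|\ge\gamma K_2$. For each such $y$ there are two cases.

- All $p_i(y)\le1/4$. Then the points with $\|S\xi\|_\infty\le1/(4kK_1)$ are exposed.
- Some $p_i(y)\ge\gamma K_2$, where necessarily $i\notin J$. Then at the points with $S\xi\in[2,3]^k$, the $k+1$ functions indexed by $J\cup\{i\}$ are at least $3/2$. These points are exposed.

For large $K$, these points lie in the chart. Their volume in the original coordinates is
$$\gtrsim\frac{R^{d-k}}{\rho_1\cdots\rho_k}\ge G^{1-k}\,\frac{R^{d-k}}{\rho_k}.$$
If $\rho_k\ge H$, this is $\gtrsim G^{-k}$. Otherwise, since $d-k\ge1$ and $\rho_k\ge\sqrt H$, we have $R^{d-k}/\rho_k\asymp\rho_k^{d-k-1}H^{k-d}\ge H^{-(d-k+1)/2}$. ∎

### C. Curved Zero Sets

A template switches between smooth pieces along the zero sets of their differences. We need to bound how often these sets are strongly curved. The argument is in the spirit of Yomdin's work on zero sets of nearly polynomial functions [19]. Write $|D^jF|=\max_{|\beta|=j}|\partial^\beta F|$.

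**Lemma 5.** *Let $s>2$ and $0<\kappa\le2$, and let $F$ be a difference of two members of $\mathcal F$. The number of dyadic cubes of side $t$ that contain both a zero of $F$ and a point with $|D^2F|\ge\kappa$ is*
$$\lesssim t^{1-d}\kappa^{-1/(s-2)}\log^m(2/t).$$

*Proof.* Call a cube $Q$ *$j$-regular* if $\inf_Q|\partial^\beta F|>\frac12\sup_Q|D^jF|$ for some $\beta$ with $|\beta|=j$. On a cube that is not $j$-regular,
$$\sup_Q|D^jF|\le2\max_{|\beta|=j}\operatorname{osc}_Q\partial^\beta F.\tag{5}$$
Let $Z_j(u)$ be the largest number of subcubes of side $t$ containing a zero of $F$ within a $j$-regular dyadic cube of side $u\ge t$. We claim that $Z_j(u)\lesssim(u/t)^{d-1}\log^j(2/t)$ for $j\le m$. Clearly $Z_0=0$.

Let $Q$ be $j$-regular with $j\ge1$, and let $A=\sup_Q|D^jF|$. Some derivative $g$ of order $j-1$ has $|\partial_ig|>A/2$ on $Q$, for some $i$. By (5), $|g|\lesssim Av$ on any subcube of side $v$ that is not $(j-1)$-regular. Each column in direction $i$ thus contains $O(1)$ such subcubes, for a total of $O((u/v)^{d-1})$.

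Passing to parents, the same bound holds for the maximal $(j-1)$-regular subcubes of side $v$. Hence
$$Z_j(u)\lesssim(u/t)^{d-1}+\sum_{t\le v\le u}(u/v)^{d-1}Z_{j-1}(v),$$
where $v$ is dyadic. This proves the claim.

If a cube of side $u$ is not $j$-regular for any $2\le j\le m$, applying (5) for $j=m,\dots,2$ gives $|D^2F|\lesssim u^{s-2}$ on it. Choose a dyadic $u\asymp\kappa^{1/(s-2)}$ for which this bound is below $\kappa$. If $u\ge t$, sum the claim over the at most $u^{-d}$ regular cubes of side $u$. If $u<t$, the trivial bound $t^{-d}$ suffices. ∎

### D. Proof of Proposition 1

Let $f_1,\dots,f_{qM}\in\mathcal F$ be the components of the models in the template $f$. At each point, $f$ equals one of them.

**Disjunctions.** Suppose that $k=0$. Let $x(w)\in\mathbb R^D$ be the vector of monomials of degree at most $m$, divided by $\sqrt D$. For each cell $Q$ and each $j$, apply Lemma 1 to the image of $A_j=\{w\in Q:f(w)=f_j(w)\}$, with $n=|C|$ and $R=O(1/\eta)$. Let $\pi_Q$ be the counting measure on all selected points. The total mass is $\tilde O(h^{-d})$.

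Suppose that $|\varphi-f|\le10\eta$ at all selected points of $Q$. Fix $j$, and write the Taylor polynomial of $\mu_i-f_j$ on $Q$ as $11\eta\,\theta_i\cdot x(w)$ for $i\in C$. The corresponding slabs cover the points selected from $A_j$. By Lemma 1, at every point of $A_j$ some $i\in C$ has $|\mu_i-f_j|\le(11\cdot3^D+1)\eta$. Since $\varphi\ge\mu_i$, we obtain $\varphi>f-\Lambda\eta$ on $Q$ for large $\Lambda$. This is the contrapositive of the required implication.

From now on, assume $k\ge1$.

**Tiles.** Call a cube *flat* if every difference $f_j-f_{j'}$ either has no zero in it, or is within $\eta$ of an affine function on it. Let $t_0\le h$ be the largest dyadic length at which first-order Taylor polynomials of members of $\mathcal F$ have error at most $\eta/8$. Then $t_0\asymp\eta^{1/\min(s,2)}$, and cubes of side $t_0$ are flat.

We divide the cells into flat *tiles*, and give a tile of side $t$ a weight $\omega(t)$.

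*Case 1: $s\le2$, or $r=k-1$, or $r\ge d$.* Use tiles of side $t_0$ with $\omega(t_0)=(t_0/\eta)^b$. Their total weight is of order
$$\eta^{-b-(d-b)/\min(s,2)}\le\eta^{-\alpha}.$$

*Case 2: $s>2$ and $r=k<d$.* Subdivide each cell dyadically until all pieces are flat. Put
$$\omega(t)=t^d\eta^{-(d+k-1)/2}+(t/\eta)^k.$$
The first terms sum to $\eta^{-(d+k-1)/2}$. Undivided cells contribute at most $h^{k-d}\eta^{-k}\asymp\eta^{-k-(d-k)/s}$ to the sum of the second terms.

Any other tile of side $t$ has a parent on which some difference has both a zero and a second derivative of size $\gtrsim\eta/t^2$. By Lemma 5, the second terms of such tiles sum to
$$\tilde O\big(\eta^{-k}\,t^{k+1-d}\,(t^2/\eta)^{1/(s-2)}\big).$$
This is a power of $t$, so it is largest at an endpoint of $[t_0,h]$. At $t\asymp\sqrt\eta$ it is $\tilde O(\eta^{-(d+k-1)/2})$, and at $t=h$ it is $\tilde O(\eta^{-k-(d-k)/s})$. There are $O(\log(1/\eta))$ scales, so the total weight is $\tilde O(\eta^{-\alpha})$.

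**Simplices.** Cut each tile along the zero hyperplanes of the affine approximations, and triangulate the pieces. Since $d$ is fixed, this gives $\tilde O(1)$ simplices per tile. On each simplex $\Delta$ and for each pair $j,j'$, one of the inequalities $f_j\le f_{j'}+\eta$ and $f_{j'}\le f_j+\eta$ holds throughout.

Every finite tournament has a vertex that reaches all others in at most two steps. Hence the minimum or maximum of any set of components is within $2\eta$ of a single component on $\Delta$. Both $\mathcal T$ and the median are minima of maxima, so $f$ has four layers of such operations. Consequently, for some $j$,
$$|f-f_j|\le8\eta\quad\text{on }\Delta.\tag{6}$$

**Measures.** Choose a vertex of $\Delta$ uniformly. Draw the barycentric coordinates of the other $d$ vertices independently and log-uniformly from $[\eta/2,2]$. Let $\pi_\Delta$ be the law of the resulting point, restricted to $\Delta$. For a large constant $K$, set
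$$\pi_Q=K\log^d(1/\eta)\sum_{\Delta\subset Q}\omega(t_\Delta)\,\pi_\Delta,$$
where $t_\Delta$ is the side of the tile containing $\Delta$. The total mass is $\tilde O(\eta^{-\alpha})$.

**Detection.** Suppose that $\varphi-f\le-\Lambda\eta$ at a point of a simplex $\Delta\subset Q$, and let $t=t_\Delta$. Move this point by $O(\eta)$ toward the centroid, to a point $w^*$ whose barycentric coordinates $\lambda_l^*$ are all at least $\eta$. Since $\varphi$ and $f$ are Lipschitz, (6) shows that for large $\Lambda$ some clause $C$ satisfies
$$\mu_i(w^*)-f_j(w^*)\le-40(d+1)\eta\qquad(i\in C).$$

Number the vertices so that $\lambda_0^*\ge1/(d+1)$. The parallelepiped
$$E=\{|\lambda_l-\lambda_l^*|\le\lambda_l^*/(d+1),\ l=1,\dots,d\}$$
lies in $\Delta$ and has center $w^*$. On $E$, the measure $\pi_\Delta$ dominates a constant times $\log^{-d}(1/\eta)$ times the uniform probability measure.

Parameterize $E$ as $w^*+Ax$ with $x\in[-1,1]^d$, so that $\|A\|\lesssim t$. Let $g_i(x)$ be the Taylor polynomial of $(\mu_i-f_j)/(20\eta)$ at $w^*$, evaluated at $w^*+Ax$. We use degree one in Case 1 and degree $m$ in Case 2.

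In Case 1, apply Lemma 3 with $G\asymp t/\eta$. In Case 2, apply Lemma 4 with $G\asymp t/\eta$ and $H\asymp t^2/\eta$. In both cases, a fraction $\gtrsim1/\omega(t)$ of $E$ is exposed.

The map $\mathcal T$ commutes with common shifts and positive scalings, and is 1-Lipschitz in the maximum norm. At exposed points we therefore have
$$|\varphi-f|\ge20\eta-\eta/4-8\eta>10\eta.$$
For large $K$, these points have $\pi_Q$-measure at least one. ∎

### E. Convergence Proof

**Lemma 6.** *Every nonempty finite $V\subset\mathcal F^q$ is represented by a template. The cover chosen in a phase with $n$ pending cells has $\log|V|\lesssim n\log(1/\eta)$.*

*Proof.* Draw $M$ models uniformly from $V$, and let $f$ be the median of their robustness functions. Fix $w$. By Hoeffding's inequality, except with probability $2e^{-M/18}$, at least a third of the values $\varphi_\theta(w)$ are at most $f(w)$, and at least a third are at least $f(w)$. Take a union bound over a grid of $O(\eta^{-d})$ points. All these functions share a Lipschitz constant, so the statement extends to $\mathbb W$ with slack $2\eta$.

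For the cover, round the Taylor coefficients of each predicate on each pending cell to multiples of $c\eta$. There are $\exp(O(n\log(1/\eta)))$ possible outcomes. For small $c$, tuples with the same outcome are within $\eta$ on these cells. Keep one tuple for each outcome that occurs. ∎

*Proof of Theorem 1.* A step that finds a discrepancy removes at least a third of $V$, because $f$ represents $V$. Every other step finishes a cell. By Lemma 6, a phase therefore has $O(n\log(1/\eta))$ steps.

Throughout a phase, more than $n/2$ cells are pending. By Proposition 1, the chosen cell has mass $\tilde O(\eta^{-\alpha}/n)$. Since $n\le h^{-d}\lesssim\eta^{-\alpha}$, the phase takes $\tilde O(\eta^{-\alpha})$ measurements. There are $O(\log(1/\eta))$ phases, which gives the stated number of simulations.

A measurement has error above $\eta$ with probability at most $2e^{-\ell/2}$. In a step with $\min_Q(\varphi-f)\le-\Lambda\eta$, the sample misses $\{|\varphi-f|>10\eta\}$ with conditional probability at most $e^{-\ell}$. By the choice of $\ell$, with probability at least $1-\delta$ neither event ever occurs. Assume this from now on.

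In each phase, a model within $\eta$ of $\mu$ is never deleted, so the algorithm does not abort. When a cell is marked as done, we have $\varphi>f-\Lambda\eta$ on it and $\varphi(w_Q)\le f(w_Q)+10\eta$. Since $w_Q$ minimizes $f$ on $Q$,
$$\varphi(w_Q)\le\min_Q\varphi+(\Lambda+10)\eta.$$
The final comparison of measurements loses at most $2\eta$ more. Taking $\eta=\epsilon/(\Lambda+12)$ completes the proof. ∎

### F. Lower Bound

*Proof of Theorem 2.* To a block of $j+1$ indices we attach the linear forms $L_i$ given by
$$x_1,\ \dots,\ x_j,\ -(x_1+\dots+x_j).$$
For $j=0$, the single form is zero. The forms sum to zero, so their minimum is nonpositive and their maximum is nonnegative. If all of them are below $t$, then $|x|\lesssim t$.

In both constructions below we fix a clause $C$ and set $\mu_i\equiv\epsilon$ for $i\notin C$. Every other clause contains an index outside $C$. So, provided that $\{i:\mu_i(w)>\epsilon\}$ is never blocking,
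$$\varphi=\min\Big(\epsilon,\ \max_{i\in C}\mu_i\Big).\tag{7}$$
We let $c$ be a small constant, so that all predicates lie in $\mathcal F$, and let $w_0\in\mathbb W$ be arbitrary.

*First family ($k\ge1$).* Choose clauses $C,C'$ and a block $B\subset C\setminus C'$ of size $a+1$. Write $w-w_0=(x,y)\in\mathbb R^a\times\mathbb R^{d-a}$, and set
$$\mu_i=-\epsilon+c\,(L_i(x)+|y|^2)\quad(i\in B),\qquad \mu_i=-\epsilon\quad(i\in C\setminus B).$$
Since $B$ misses $C'$, (7) holds. Thus $\varphi=\epsilon$ outside a box about $w_0$ with $a$ sides of length $O(\epsilon)$ and $d-a$ sides of length $O(\sqrt\epsilon)$.

*Second family.* Choose a cage of rank exactly $b$, contained in a clause $C$. One exists because the rank of a cage can be lowered by one, by shrinking a block of size at least three or dropping a block of size two. Give its blocks disjoint groups of coordinates, $b$ in total, and put $L_i=0$ for the other indices of $C$.

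Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le\chi(0)=1$. Set
$$\mu_i(w)=\epsilon+cL_i(w-w_0)-2\epsilon\,\chi\!\left(\frac{w-w_0}{(\epsilon/c)^{1/s}}\right)\qquad(i\in C).$$
The indices with $\mu_i(w)>\epsilon$ lie in the cage and omit an element of each block, so (7) holds. If $\varphi(w)<\epsilon$, then the bump is nonzero at $w$ and all $L_i(w-w_0)<2\epsilon/c$. Thus $\varphi=\epsilon$ outside a box about $w_0$ with $b$ sides of length $O(\epsilon)$ and $d-b$ sides of length $O(\epsilon^{1/s})$.

In both families, $|\varphi|\le\epsilon$ and $\varphi(w_0)=-\epsilon$. Varying $w_0$ in the family with the smaller boxes gives $\Omega(\epsilon^{-\alpha})$ unsafe systems whose boxes are disjoint.

Run the test on $\varphi\equiv\epsilon$, and let $N_j$ count its simulations in the $j$th box. Under a common choice of randomness and noise, this run agrees with the run on the $j$th unsafe system until that box is queried. The probabilities of answering "safe" differ by at least $1/3$, so $\mathbb EN_j\ge1/3$.

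If $\sigma>0$, the chain rule bounds the Kullback–Leibler divergence between the two runs by $2\epsilon^2\,\mathbb EN_j/\sigma^2$. Pinsker's inequality then gives $\mathbb EN_j\ge\sigma^2/(9\epsilon^2)$. Summing over the disjoint boxes proves the theorem. ∎
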